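# BASES IN $L_1$ AND $m$-TERM APPROXIMATION BY CHARACTERISTIC FUNCTIONS OF INTERVALS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For $1<p<\infty$ the Haar basis and the dictionary of characteristic functions of intervals generate the same $m$-term approximation classes in $L_p$. We show that no Schauder basis has this property in $L_1$ (Theorem 2.1), and we determine the size of the failure for every rate $m^{-\alpha}$ with $\alpha\ne1$. It is measured by the best constant $M_n$ in the comparison of the two approximation quasinorms on step functions of mesh $2^{-n}$. For $\alpha<1$ a basis can be chosen so that $M_n$ grows arbitrarily slowly (Theorem 3.2). For $\alpha>1$ every basis has $M_n\ge cn^\alpha$ for large $n$, and the Haar basis attains this order (Theorem 4.2).

The construction also shows that every compact subset of $L_1$ is approximated at the rate $1/m$ by $m$ terms of a suitable Schauder basis (Theorem 3.1). The exponent $1$ cannot be increased.

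## 1. INTRODUCTION

For a system $\mathcal D$ in a real Banach space, let $\sigma_m(f,\mathcal D)$ be the distance from $f$ to the linear combinations of at most $m$ elements of $\mathcal D$. In particular $\sigma_0(f,\mathcal D)=\|f\|$. For $\alpha>0$ and $0<\beta\le\infty$ put

$$|f;\alpha,\beta,\mathcal D|:=\Big(\|f\|^\beta+\sum_{k=0}^\infty\big(2^{\alpha k}\sigma_{2^k}(f,\mathcal D)\big)^\beta\Big)^{1/\beta},$$

with a supremum when $\beta=\infty$. Two systems are $(\alpha,\beta)$-equivalent if their quasinorms are equivalent.

Let $\mathcal H$ be the Haar system and $\chi$ the set of characteristic functions of subintervals of $[0,1]$. Temlyakov [T, Theorem 3.3] proved that $\mathcal H$ and $\chi$ are $(\alpha,\beta)$-equivalent in $L_p[0,1]$, $1<p<\infty$, for all $\alpha,\beta$. Thus a basis approximates as well as the highly redundant dictionary of free knot step functions. Related comparisons for wavelets and for local orthonormal systems are in [DJP] and [GKP].

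The argument breaks down at $p=1$. Write $V_J:=\chi_J/|J|$. If $I$ is a dyadic interval of length $2^{-n}$, the Haar expansion of $V_I$ has $n+1$ terms, each of $L_1$-norm one. One might blame the Haar basis, which is not even quasi-greedy in $L_1$ (see [DGKS]), whereas $L_1$ does have almost greedy bases [DKK]. So we ask:

*Is some basis of $L_1$ equivalent to $\chi$? If not, how close can a basis come?*

Throughout, "basis" means Schauder basis, and the norm is that of $L_1=L_1[0,1]$ unless another space is named. Let $\mathcal S_n$ be the space of functions that are constant on the dyadic intervals of length $2^{-n}$. For a basis $\Psi$ define

$$M_n(\alpha,\beta,\Psi):=\sup_{0\ne f\in\mathcal S_n}\frac{|f;\alpha,\beta,\Psi|}{|f;\alpha,\beta,\chi|}.$$

Since $|V_I;\alpha,\beta,\chi|=1$, we have

$$M_n(\alpha,\beta,\Psi)\ge |V_I;\alpha,\beta,\Psi|\quad\text{for dyadic } I,\ |I|\ge2^{-n}.\tag{1.1}$$

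**Remark 1.1.** *Suppose that every element of $\Psi$ is a linear combination of at most $r$ elements of $\chi$, as is the case for $\mathcal H$ with $r=2$. Then $\sigma_{rm}(f,\chi)\le\sigma_m(f,\Psi)$, so*
$$|f;\alpha,\beta,\chi|\le C(\alpha,\beta,r)\,|f;\alpha,\beta,\Psi|,\qquad f\in L_1.$$
*For such a basis the growth of $M_n$ is the only obstacle to equivalence.*

In Section 2 we prove that $M_n\to\infty$ for every basis and all $\alpha,\beta$. Sections 3 and 4 show that the least possible growth changes abruptly at $\alpha=1$.

- If $\alpha<1$, then for every sequence $1\le\omega_n\to\infty$ there is a basis as in Remark 1.1 with $M_n\le C\omega_n$.
- If $\alpha>1$, then every basis has $M_n\ge cn^\alpha$ for large $n$, while $M_n(\alpha,\beta,\mathcal H)\le Cn^\alpha$.

The case $\alpha=1$ is only partly settled here; see Remark 3.1.

Lower bounds that hold for a whole collection of bases go back to Kashin [K1] and Donoho [Do], who considered orthonormal bases in $L_2$. Characteristic functions of intervals in $L_2$ are treated in [K2], certain orthonormal systems in $L_1$ in [KT], and unconditional bases of $L_p$, $1<p<\infty$, in [DPT]. We know of no earlier result of this kind for arbitrary bases of $L_1$. Theorem 3.1 shows that the situation there is different. For example, a Hölder ball of arbitrarily low smoothness is approximated at the rate $1/m$ by a suitable basis.

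Three classical ideas enter the proofs. Section 2 uses the dyadic tree that witnesses the failure of the Radon–Nikodým property in $L_1$ (see [DU]). Section 3 uses the difference basis of $\ell_1$ together with a subdivision into small pieces reminiscent of Pełczyński [P]. Section 4 uses the near additivity of $x\log|x|$, familiar from the work of Ribe [R] and of Kalton and Peck [KP].

We normalize a basis $\Psi=\{\psi_j\}$ by $\|\psi_j\|=1$. Its coefficient functionals are $c_j$, its partial sum operators are $P_N$, and its basis constant is $K:=\sup_N\|P_N\|$. Thus $|c_j(f)|\le2K\|f\|$. The averaging projection onto $\mathcal S_n$ is $E_n$; it has norm one. The halves of a dyadic interval $I$ are $I'$ and $I''$. We often use the inequality $\sigma_{m+k}(f+g)\le\sigma_m(f)+\sigma_k(g)$.

## 2. NO BASIS IS EQUIVALENT TO $\chi$

**Theorem 2.1.** *For every basis $\Psi$ of $L_1$ and every $m$,*
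$$\sup_{I\ \mathrm{dyadic}}\sigma_m(V_I,\Psi)\ge\frac1{4K}.$$
*Consequently $M_n(\alpha,\beta,\Psi)\to\infty$ for all $\alpha,\beta$, and $\Psi$ is not $(\alpha,\beta)$-equivalent to $\chi$.*

*Proof.* The second assertion follows from the first and (1.1). We have $V_I=(V_{I'}+V_{I''})/2$ and $\|V_{I'}-V_I\|=1$, so the first assertion is a case of the following lemma.

**Lemma 2.1.** *Let $\Psi$ be a basis of a Banach space. Let $\{x_I\}$ be indexed by the dyadic intervals and satisfy*
$$\|x_I\|\le1,\qquad x_I=\tfrac12(x_{I'}+x_{I''}),\qquad\|x_{I'}-x_I\|\ge\theta>0.$$
*Then $\sup_I\sigma_m(x_I,\Psi)\ge\theta/(4K)$ for every $m$.*

*Proof.* For a bounded operator $T$ put
$$a_k(T):=2^{-k}\sum_{|I|=2^{-k}}\|Tx_I\|.$$
By convexity, $a_k(T)$ is nondecreasing in $k$.

Fix $N$. For each $j$ the numbers $c_j(x_I)$ form a bounded dyadic martingale, whose differences tend to zero in $L_2$. Hence
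$$2^{-k}\sum_{|I|=2^{-k}}\|P_N(x_{I'}-x_I)\|\to0,\qquad k\to\infty.$$
Since $x_{I'}-x_I=(x_{I'}-x_{I''})/2$, it follows that $a_{k+1}(Id-P_N)\ge\theta-o(1)$. So there are $k$ and $N'>N$ with $a_k(P_{N'}-P_N)>\theta/2$.

Repeating this choice gives $0=N_0<N_1<\dots$ such that each $T_i:=P_{N_i}-P_{N_{i-1}}$ satisfies $a_k(T_i)>\theta/2$ for all large $k$. For any $r$ we can therefore find a dyadic $I$ with
$$\sum_{i=1}^r\|T_ix_I\|>r\theta/2.\tag{2.1}$$

Suppose that $\sigma_m(x_I,\Psi)<\varepsilon$ for all $I$. Write $x_I=g+h$, where $g$ has at most $m$ terms and $\|h\|<\varepsilon$. Then $T_ig=0$ for all but at most $m$ values of $i$. The left side of (2.1) is thus at most $2Km+2K\varepsilon r$. Letting $r\to\infty$ gives $\varepsilon\ge\theta/(4K)$. This proves Lemma 2.1 and Theorem 2.1. ∎

In fact no rate of approximation by $\chi$ implies any rate of approximation by a basis.

**Corollary 2.1.** *Let $\Psi$ be a basis of $L_1$, and let $\delta_m>0$ and $\varepsilon_m>0$ with $\varepsilon_m\to0$. There is $f\in L_1$ such that $\sigma_m(f,\chi)\le\delta_m$ for all $m\ge1$ and $\sigma_m(f,\Psi)\ge\varepsilon_m$ for infinitely many $m$.*

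*Proof.* Put $\kappa:=1/(5K)$, $a_1:=1$ and $a_{i+1}:=\frac12\min(\delta_i,\kappa a_i/4)$. Then
$$\sum_{l>i}a_l\le\min(\delta_i,\kappa a_i/4).$$
Having chosen $I_1,\dots,I_{i-1}$, take $m_i>m_{i-1}$ so large that
$$\sigma_{m_i}\Big(\sum_{l<i}a_lV_{I_l},\Psi\Big)\le\kappa a_i/4,\qquad\varepsilon_{m_i}\le\kappa a_i/2.$$
By Theorem 2.1, choose $I_i$ with $\sigma_{2m_i}(V_{I_i},\Psi)\ge\kappa$. The function $f:=\sum_ia_iV_{I_i}$ satisfies $\sigma_m(f,\chi)\le\delta_m$, and
$$\kappa a_i\le\sigma_{2m_i}(a_iV_{I_i},\Psi)\le\sigma_{m_i}(f,\Psi)+\kappa a_i/2.$$
Hence $\sigma_{m_i}(f,\Psi)\ge\varepsilon_{m_i}$. ∎

**Remark 2.1.** The other endpoint has a similar obstruction. In $C[0,1]$ the functions $x_I(t):=\int_0^tV_I$ satisfy Lemma 2.1 with $\theta=1/2$. Given a basis $\Psi$ of $C[0,1]$ and $\varepsilon_m\to0$, the preceding construction with $\kappa=1/(9K)$ yields a continuous nondecreasing $f$ with $\sigma_m(f,\Psi)\ge\varepsilon_m$ infinitely often. Yet every such $f$ is uniformly approximated by $m$ elements of $\chi$ with error $O(1/m)$.

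## 3. BASES THAT ARE NEARLY EQUIVALENT TO $\chi$

The obstruction of Section 2 disappears on compact sets.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For every compact subset $F$ of the unit ball of $L_1$ there is a basis $\Psi$ of $L_1$, with $K\le C$, such that*
$$\sigma_m(f,\Psi)\le C/m,\qquad f\in F,\quad m\ge1.$$
*If $F$ consists of multiples of elements of $\chi$, then $\Psi$ can be chosen so that each of its elements is a linear combination of at most $C$ elements of $\chi$.*

*Proof.* The main step is finite dimensional. We cut a vector into about $s$ consecutive pieces and give each piece a perturbation of size about $1/s$ in new coordinates. These perturbations keep the partial sums bounded, and they telescope when all the pieces are added.

**Lemma 3.1.** *Let $Z$ be a nonempty subset of the unit ball of $\ell_1^d$. There are $N$ and a basis of $\ell_1^d\oplus_1\ell_1^N$, with basis constant at most $3$, for which*
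$$\sigma_m(z\oplus0)\le6/m,\qquad z\in Z,\quad m\ge1.$$
*Each basis element is either a unit vector of $\ell_1^d$ or has the form $y\oplus v$. Here $v$ has at most two nonzero coordinates, and for some $z\in Z$, some interval of indices $A$ and some $\theta>0$,*
$$y_j=z_j\ \text{ if } j\in A \text{ and } |z_j|\le\theta,\qquad y_j=0\ \text{ otherwise}.$$

*Proof.* Let $e_1,\dots,e_d$ be the unit vectors of $\ell_1^d$, and let $Z_0\subset Z$ be a finite $1/d$-net of $Z$. Consider all pairs $\phi=(z,s)$ with $z\in Z_0$ and $s\in\{1,\dots,d\}$.

For such a pair write $z=z'+z''$, where $z'$ keeps the coordinates with $|z_j|>1/s$. There are at most $s-1$ of these. Divide $\{1,\dots,d\}$ into consecutive intervals $A_{\phi,1},\dots,A_{\phi,L}$ by closing an interval as soon as the norm of $z''$ on it reaches $1/s$. Let $y_{\phi,l}$ be the restriction of $z''$ to $A_{\phi,l}$. Then
$$L=L_\phi\le s+1,\qquad\|y_{\phi,l}\|\le2/s.\tag{3.1}$$

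Introduce a new unit vector $u_{\phi,l}$ for every $\phi$ and $1\le l\le L_\phi$. These vectors span $\ell_1^N$. Put $u_{\phi,0}:=0$ and
$$b_{\phi,l}:=y_{\phi,l}\oplus s^{-1}(u_{\phi,l}-u_{\phi,l-1}).$$
Our system consists of all $e_j$ and all $b_{\phi,l}$. We list $e_1,\dots,e_d$ in order, and immediately after $e_j$ we insert, in any order, the vectors $b_{\phi,l}$ with $\max A_{\phi,l}=j$.

*The basis constant.* Let
$$w=\sum_ja_je_j+\sum_{\phi,l}\lambda_{\phi,l}b_{\phi,l}=x\oplus v.$$
With $\lambda_{\phi,L_\phi+1}:=0$ we have
$$\|v\|=\sum_{\phi=(z,s)}\frac{t_\phi}{s},\qquad t_\phi:=\sum_{l=1}^{L_\phi}|\lambda_{\phi,l}-\lambda_{\phi,l+1}|\ge\max_l|\lambda_{\phi,l}|.\tag{3.2}$$
In particular the $d+N$ vectors of the system are linearly independent.

Let $x'\oplus v'$ be a partial sum of $w$, and let $e_j$ be the last of the vectors $e_1,\dots,e_d$ that it includes. For each $\phi$ it includes an initial segment of the indices $l$. Replacing the remaining $\lambda_{\phi,l}$ by zero does not increase $t_\phi$, so $\|v'\|\le\|v\|$.

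Let $\pi_j$ be restriction to the first $j$ coordinates. The terms $a_ie_i$ contribute equally to $x'$ and to $\pi_jx$. So does every term $\lambda_{\phi,l}y_{\phi,l}$ with $j\notin A_{\phi,l}$. For each $\phi$ exactly one $l$ remains, and it contributes either $0$ or $-\lambda_{\phi,l}\pi_jy_{\phi,l}$ to $x'-\pi_jx$. By (3.1) and (3.2),
$$\|x'-\pi_jx\|\le2\|v\|.$$
Thus $\|x'\oplus v'\|\le\|x\|+3\|v\|\le3\|w\|$.

*The approximation.* For $\phi=(z,s)$ we have
$$(z'\oplus0)+\sum_lb_{\phi,l}=z\oplus s^{-1}u_{\phi,L_\phi},$$
and the left side has at most $2s$ terms. Since $Z_0$ is a $1/d$-net, $\sigma_{2s}(z\oplus0)\le2/s$ for all $z\in Z$ and $s\le d$. For $2\le m<d$ take $s=\lfloor m/2\rfloor\ge m/3$. For $m=1$ the error is at most $1$, and for $m\ge d$ it is zero. ∎

We now place these finite dimensional bases in $L_1$.

*An auxiliary system.* Let $n_1<n_2<\dots$ be integers to be chosen, and put $E_{n_0}:=0$. Let $\Lambda_1$ be the set of dyadic intervals of length $2^{-n_1}$, and put $\xi_I:=V_I$ for $I\in\Lambda_1$.

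For $i\ge2$ and a dyadic $I$ of length $2^{-n_i}$, let $I^*$ be the leftmost dyadic interval of that length inside the ancestor of $I$ of length $2^{-n_{i-1}}$. Let $\Lambda_i$ consist of those $I$ with $I\neq I^*$, and put $\xi_I:=V_I-V_{I^*}$. For $I\in\Lambda_i$, $i\ge1$, define
$$\gamma_I(f):=\int_I(f-E_{n_{i-1}}f).$$
The system $\{\xi_I,\gamma_I\}$ is biorthogonal, $\|\xi_I\|\le2$, and
$$(E_{n_i}-E_{n_{i-1}})f=\sum_{I\in\Lambda_i}\gamma_I(f)\xi_I,\qquad\sum_{I\in\Lambda_i}|\gamma_I(f)|\le\|f-E_{n_{i-1}}f\|.\tag{3.3}$$

*Choice of the parameters.* We may assume $F\ne\emptyset$. By compactness we can require
$$\|f-E_{n_i}f\|\le4^{-i},\qquad f\in F,\quad i\ge1.\tag{3.4}$$
Choose $n_1$ accordingly and put $R_0:=\emptyset$. Suppose that $n_i$ and $R_{i-1}\subset\Lambda_i$ have been chosen. Order $\Gamma_i:=\Lambda_i\setminus R_{i-1}$ from left to right and put $d_i:=|\Gamma_i|$. By (3.3) and (3.4), the set
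$$Z_i:=\big\{4^{i-1}(\gamma_I(f))_{I\in\Gamma_i}:f\in F\big\}$$
lies in the unit ball of $\ell_1^{d_i}$. Apply Lemma 3.1 to it, obtaining a number $N_i$.

Let $R_i$ consist of the $N_i$ rightmost dyadic intervals of length $2^{-n_{i+1}}$. We take $n_{i+1}$ so large that (3.4) holds for $i+1$, that $2^{n_{i+1}-n_i}>N_i+1$, and that
$$\sum_{I\in R_i}|\gamma_I(f)|\le\frac{4^{-i}}{d_i+N_i},\qquad f\in F.\tag{3.5}$$
The second condition ensures $R_i\subset\Lambda_{i+1}$. The third is attainable because $\{f-E_{n_i}f:f\in F\}$ is compact, hence uniformly integrable.

*The basis.* Put $X_i:=\operatorname{span}\{\xi_I:I\in\Gamma_i\cup R_i\}$. By (3.3),
$$\tfrac14\sum|\lambda_I|\le\Big\|\sum\lambda_I\xi_I\Big\|\le2\sum|\lambda_I|$$
for sums over $\Gamma_i\cup R_i$. Identify $\ell_1^{d_i}$ and $\ell_1^{N_i}$ with the coordinates in $\Gamma_i$ and $R_i$, respectively. Lemma 3.1 then gives a basis $\Psi_i$ of $X_i$ with constant at most $24$.

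The coordinate projection onto $X_1+\dots+X_i$ is
$$Q_if=E_{n_i}f+\sum_{I\in R_i}\gamma_I(f)\xi_I.$$
By (3.3), $\|Q_i\|\le5$ and $Q_if\to f$ for every $f\in L_1$. Consequently the concatenation $\Psi$ of $\Psi_1,\Psi_2,\dots$ is a basis of $L_1$, with constant at most $5+24\cdot10$.

*The rate.* Let $f\in F$, and let $x_i$ be its component in $X_i$. For $1\le k<d_i+N_i$, apply Lemma 3.1 to the coordinates in $\Gamma_i$ and (3.5) to those in $R_i$. This gives
$$\sigma_k(x_i,\Psi_i)\le\frac{12\cdot4^{1-i}}{k}+\frac{2\cdot4^{-i}}{k}.$$
For $k\ge d_i+N_i$ the error is zero. Also $\|x_i\|\le10\cdot4^{-i}$. Hence
$$\sigma_k(x_i,\Psi_i)\le\frac{100\cdot4^{-i}}{k+1},\qquad k\ge0.$$
Taking $k_i:=\lfloor m2^{-i}\rfloor$, so that $\sum k_i\le m$, we obtain
$$\sigma_m(f,\Psi)\le\sum_i\sigma_{k_i}(x_i,\Psi_i)\le100/m.$$

*The form of the basis elements.* Suppose that $F$ consists of multiples of elements of $\chi$. Each $\xi_I$ is a combination of at most two elements of $\chi$. So it remains to examine the images in $X_i$ of the vectors $y$ from Lemma 3.1.

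Let $y$ come from $f=a\chi_J$, and put $g:=(E_{n_i}-E_{n_{i-1}})f$. This function has at most eight jumps. For $i\ge2$ it vanishes outside at most two dyadic intervals of length $2^{-n_{i-1}}$, namely those having an endpoint of $J$ in their interior.

Since $\gamma_I(f)V_I=g\chi_I$, the image of $y$ is a multiple of $g\chi_B$ minus a combination of at most two functions $V_{I^*}$. Here $B$ is the intersection of an interval with a set $\{|g|\le\theta'\}$, from which we remove the interval $\bigcup R_{i-1}$ and at most two intervals $I^*$. The number of jumps of this image is therefore bounded by an absolute constant. Theorem 3.1 is proved. ∎

We turn to the comparison with $\chi$. The passage from single intervals to arbitrary functions follows the telescoping argument of [T, Theorem 3.2].

**Theorem 3.2.** *Let $1\le\omega_n\to\infty$. There is a basis $\Psi$ of $L_1$ such that for all $0<\alpha<1$ and $0<\beta\le\infty$,*
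$$|f;\alpha,\beta,\chi|\le C(\alpha,\beta)\,|f;\alpha,\beta,\Psi|,\qquad f\in L_1,$$
$$|f;\alpha,\beta,\Psi|\le C(\alpha,\beta)\,\omega_n\,|f;\alpha,\beta,\chi|,\qquad f\in\mathcal S_n,\quad n\ge1.$$

*Proof.* Let $F$ consist of $0$ and all functions $V_J/\omega_n$, where $n\ge1$ and $J$ has endpoints in $2^{-n}\mathbb Z$. This set is compact. Let $\Psi$ be the basis given by both parts of Theorem 3.1. The first inequality follows from Remark 1.1.

Suppose that $g\in\mathcal S_n$ has at most $q$ intervals of constancy. Then $g=\sum_{i\le q}a_iV_{J_i}$ with disjoint $J_i$ and $\sum|a_i|=\|g\|$. Approximating each summand with $l$ terms gives
$$\sigma_{ql}(g,\Psi)\le C\omega_n\|g\|/l,\qquad l\ge1.\tag{3.6}$$

Now let $f\in\mathcal S_n$. Put $\epsilon_k:=\sigma_{2^k}(f,\chi)$ for $k\ge0$, and $\epsilon_{-1}:=\|f\|$. Let $t_k$ be a function nearest to $f$ among the elements of $\mathcal S_n$ with at most $4\cdot2^k$ jumps. Applying $E_n$ to approximants from $\chi$ shows that $\|f-t_k\|\le\epsilon_k$. With $t_{-1}:=0$, the function $g_k:=t_k-t_{k-1}$ has at most $7\cdot2^k$ intervals of constancy, and $\|g_k\|\le2\epsilon_{k-1}$.

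Fix $r:=(1+\alpha)/2\in(\alpha,1)$. For $0\le k\le\nu$, apply (3.6) to $g_k$ with $l=\lceil2^{r(\nu-k)}\rceil$. Since $r<1$, the total number of terms is at most $2^{\nu+\nu_0}$ for an integer $\nu_0=\nu_0(r)$. As $f=(f-t_\nu)+\sum_{k\le\nu}g_k$, we get
$$\sigma_{2^{\nu+\nu_0}}(f,\Psi)\le C\omega_n\sum_{k=0}^\nu2^{-r(\nu-k)}\epsilon_{k-1}.\tag{3.7}$$

The discrete Hardy inequality [T, Lemma 3.4] states that for nonnegative sequences with $a_\nu\le\sum_{k\le\nu}2^{-r(\nu-k)}b_k$, and for $0<\alpha<r$,
$$\|(2^{\alpha\nu}a_\nu)\|_{\ell_\beta}\le C(\alpha,\beta,r)\,\|(2^{\alpha k}b_k)\|_{\ell_\beta}.$$
Apply it to (3.7), and bound the first $\nu_0$ errors by $\|f\|$. This gives the second inequality. ∎

**Remark 3.1.** Theorem 3.1 applied to $\{f/\omega_n:f\in\mathcal S_n,\ \|f\|\le1,\ n\ge1\}$ gives a basis with $M_n(1,\infty,\Psi)\le C\omega_n$. We do not claim the first inequality of Theorem 3.2 for that basis. We have not determined the least growth of $M_n(1,\beta,\Psi)$ for $\beta<\infty$, nor that of $M_n(1,\infty,\Psi)$ among the bases of Remark 1.1.

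## 4. OPTIMALITY OF THE HAAR BASIS FOR $\alpha>1$

The approximants in Section 3 are not obtained by selecting terms from the expansion of $f$. For the expansion itself, no basis improves on the order given by the Haar basis.

**Theorem 4.1.** *Let $0<\tau<1$, and let $\Psi$ be a basis of $L_1$. Put*
$$A_n:=2^{-n}\sum_{|I|=2^{-n}}\sum_j|c_j(V_I)|^\tau,$$
*where $I$ runs over dyadic intervals. Then*
$$\liminf_{n\to\infty}A_n/n\ge c(\tau,K)>0.$$

For the Haar basis $A_n=n+1$.

*Proof.* Put $\eta(x):=x\log|x|$ and $\eta(0):=0$. We use the identity
$$\eta(\lambda x)=\lambda\eta(x)+\eta(\lambda)x\tag{4.1}$$
and the following estimate.

**Lemma 4.1.** *For real $a,b$ and $0<\tau<1$,*
$$|\eta(a+b)-\eta(a)-\eta(b)|\le C(\tau)|a|^{1-\tau}|b|^\tau.$$

*Proof.* The left side is symmetric, and by (4.1) it is absolutely homogeneous of degree one. For $0<|t|\le1$ we have $|\eta(1+t)|\le2|t|$, and hence
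$$|\eta(1+t)-\eta(t)|\le|t|\Big(2+\log\frac1{|t|}\Big)\le C(\tau)|t|^{\max(\tau,1-\tau)}.$$
Take $t=b/a$ if $|b|\le|a|$, and $t=a/b$ otherwise. The case $ab=0$ is trivial. ∎

We return to the theorem. Define
$$\Phi_n(f):=\int_0^1\eta(E_nf).$$
This functional is continuous on $L_1$, because $E_n$ has finite rank. For a dyadic $I$ of length $2^{-n}$,
$$\Phi_n(V_I)=n\log2.\tag{4.2}$$

If $\|\psi\|=1$, then $|E_n\psi|\le2^n$. Also $|\eta|\le1$ on $[-1,1]$. So for every $R\ge1$,
$$|\Phi_n(\psi)|\le1+\log R+n\log2\int_{\{|E_n\psi|>R\}}|\psi|.$$
The domain of integration has measure at most $1/R$. It follows that
$$|\Phi_n(\psi)|\le n+1,\qquad\Phi_n(\psi)/n\to0\quad\text{for each fixed }\psi\text{ of norm one}.\tag{4.3}$$

Fix $n$ with $A_n<\infty$ and a dyadic $I$ of length $2^{-n}$. Put $x_j:=c_j(V_I)$ and $P_0:=0$. We have
$$P_jV_I=P_{j-1}V_I+x_j\psi_j,\qquad\|E_nP_{j-1}V_I\|\le K,\qquad\|E_n\psi_j\|\le1.$$
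Lemma 4.1 and Hölder's inequality give
$$|\Phi_n(P_jV_I)-\Phi_n(P_{j-1}V_I)-\Phi_n(x_j\psi_j)|\le C(\tau)K^{1-\tau}|x_j|^\tau.$$
By (4.1) and the bound $|x_j|\le2K$,
$$|\Phi_n(x_j\psi_j)-x_j\Phi_n(\psi_j)|\le|\eta(x_j)|\le C(\tau,K)|x_j|^\tau.$$
We sum over $j$, using (4.2) and the continuity of $\Phi_n$:
$$\Big|n\log2-\sum_jc_j(V_I)\Phi_n(\psi_j)\Big|\le C(\tau,K)\sum_j|c_j(V_I)|^\tau.\tag{4.4}$$
The series on the left converges absolutely, by (4.3) and because $A_n<\infty$.

The average of the $2^n$ functions $V_I$ is the constant function $\mathbf 1$. Averaging (4.4) over $I$ therefore yields
$$\Big|n\log2-\sum_jc_j(\mathbf 1)\Phi_n(\psi_j)\Big|\le C(\tau,K)A_n.\tag{4.5}$$

If $A_n=\infty$ for all $n$, there is nothing to prove. Otherwise $\mathbf 1$ is an average of finitely many functions with summable coefficients, so $\sum_j|c_j(\mathbf 1)|<\infty$. By (4.3) and dominated convergence, the series in (4.5) is $o(n)$. Theorem 4.1 follows. ∎

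**Theorem 4.2.** *Let $\alpha>1$ and $0<\beta\le\infty$. For every basis $\Psi$ of $L_1$,*
$$\liminf_{n\to\infty}\,n^{-\alpha}\max_{|I|=2^{-n}}|V_I;\alpha,\infty,\Psi|\ge c(\alpha,K)>0,\tag{4.6}$$
*where $I$ runs over dyadic intervals. In particular $\liminf_n n^{-\alpha}M_n(\alpha,\beta,\Psi)\ge c(\alpha,K)$. On the other hand, for all $\alpha>0$ and $n\ge1$,*
$$M_n(\alpha,\beta,\mathcal H)\le C(\alpha,\beta)\,n^\alpha.\tag{4.7}$$

*Proof.* Let $B_n$ be the maximum in (4.6). We may assume that it is finite, and we put $s:=2B_n^{1/\alpha}$. For every dyadic $I$ of length $2^{-n}$,
$$\sigma_{m-1}(V_I,\Psi)\le\min\big(1,(s/m)^\alpha\big),\qquad m\ge1.$$

If $g$ has at most $m-1$ terms, then $|c_j(V_I)|\le2K\|V_I-g\|$ for all but at most $m-1$ indices $j$. The $m$-th largest of the numbers $|c_j(V_I)|$ is therefore at most $2K\min(1,(s/m)^\alpha)$.

Since $\alpha>1$, we can fix $\tau\in(1/\alpha,1)$ depending only on $\alpha$. Then
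$$A_n\le(2K)^\tau\int_0^\infty\min\big(1,(s/x)^{\alpha\tau}\big)\,dx=C(\alpha,K)B_n^{1/\alpha}.$$
Theorem 4.1 now gives (4.6). The bound for $M_n$ follows from (1.1) and the inequality $|f;\alpha,\beta,\Psi|\ge|f;\alpha,\infty,\Psi|$.

To prove (4.7), note that $E_n\chi_J$ is a combination of the constant function and at most two Haar functions from each of $n$ levels. If $f\in\mathcal S_n$ and $t$ is a combination of $m$ elements of $\chi$, then $E_nt$ has at most $3nm$ Haar terms and $\|f-E_nt\|\le\|f-t\|$. Thus
$$\sigma_{3nm}(f,\mathcal H)\le\sigma_m(f,\chi),\qquad f\in\mathcal S_n.$$
Choose $k_0$ with $3n\le2^{k_0}<6n$. Bound $\sigma_{2^k}(f,\mathcal H)$ by $\|f\|$ for $k<k_0$, and by $\sigma_{2^{k-k_0}}(f,\chi)$ for $k\ge k_0$. This gives (4.7). ∎

**Corollary 4.1.** *The exponent $1$ in Theorem 3.1 is sharp. For the compact set*
$$F:=\{0\}\cup\big\{V_I/(n+1):I\text{ dyadic},\ |I|=2^{-n},\ n\ge0\big\},$$
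*there is no basis $\Psi$ of $L_1$ and no $\alpha>1$ with $\sup_{f\in F}\sigma_m(f,\Psi)=O(m^{-\alpha})$.*

*Proof.* Such a bound would make the maximum in (4.6) of order $O(n)$, which is impossible for $\alpha>1$. ∎
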